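# From Rainbow Cycles to Snarls: Exact Conditions for Asynchronous Path-Following Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robots that must follow predefined paths at unpredictable speeds without collisions or deadlocks. Sahin and Ozay gave sufficient conditions for a distributed solution, based on a partition of the workspace that is NP-hard to compute. We keep one of their three conditions, that each path contains a cell no other robot uses, and replace the other two by a necessary and sufficient one. It involves only certain groups of path segments, which we call snarls. It can be decided in time $L^{h+O(1)}$, where $L$ is the total path length and $h$ is the largest number of robots in one snarl that pass through a cell used three or more times by that snarl. Both the conditions of Sahin and Ozay and the tractable class of Abrahamsen, Geft, Halperin and Ugav have $h=0$. When paths may contain loops, the exponent is optimal up to an additive constant under the Strong Exponential Time Hypothesis. We also give a distributed policy that solves every solvable instance with such private cells and allows every move that the earlier policy allows.

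**Keywords:** Multi-agent systems; Path execution; Deadlock avoidance; Parameterized complexity.

## 1 Introduction

Robot fleets often compute their paths in advance and then execute them under delays that nobody can predict. In the *multi-robot path execution* (MRPE) problem the paths are fixed, and a policy may only tell each robot when to stop and when to go. All robots must arrive without colliding, whatever their speeds.

Sahin and Ozay [1] approach this problem through the drinking philosophers problem (DrPP). They group cells into classes by contracting the *rainbow cycles* of the paths. Their main theorem assumes that the initial drinking sessions are disjoint, that the final cells lie in different classes, and that every path has a *free* cell, used by no other robot. The classes are NP-hard to compute, and the conditions reject many solvable instances. Finding weaker conditions is left open in [1]. Exact answers are hard in general, but Abrahamsen et al. [2] obtain them in linear time when paths are simple, final cells are free, and each cell lies on at most two paths.

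Our starting observation is that every obstruction can be confined to a *snarl*: a set of overlapping path prefixes that their own rainbow cycles contract to a single class. Assuming only a free cell on every path, we prove the following.

- The problem is solvable if and only if every snarl at the initial cells, and every time-reversed snarl at the final cells, can be cleared. The conditions of [1] leave no snarl at all.
- This is decidable in time $L^{h+O(1)}$, without computing the classes. Here $L$ is the total path length, and $h$ is the largest number of robots in one snarl that meet a cell used at least three times in that snarl. The case $h=0$ already strictly contains the classes of both [1] and [2].
- A distributed policy solves every solvable instance. With polynomial computation per request, it allows every move allowed by [1]. If final cells are free, a larger computation budget makes it maximally permissive.
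- For paths with loops, which [1] allows, the exponent cannot be lowered to $h-2-\varepsilon$ under the Strong Exponential Time Hypothesis (SETH).

Section 2 reviews earlier work and Section 3 states the problem. Section 4 recalls the tools of [1]. Section 5 develops the method and states the main theorem. Section 6 gives the comparisons and the lower bound, and Section 7 concludes. The two theorems are proved in the appendices.

## 2 Related Work

One group of methods starts from a valid schedule and preserves its passing orders [3], or lets selected orders be switched [4]. These methods need no free cells, but the schedule must be supplied. Deciding whether the remaining paths can be executed is NP-complete; Liu et al. [5] prove this and use a feasibility test online.

A second group treats cells as resources. Maximally permissive deadlock avoidance is NP-hard in this setting [6, 7]. Banker's algorithm [8] therefore admits only states in which the robots can finish one after another, and Zhou et al. [9] give a distributed method for higher-order deadlocks under structural restrictions. One-step look-ahead is exact when resources hold at least two units [6]. This was recently used for one-way vehicle floors [10], and it fails for the unit cells considered here. Okumura et al. [11] plan paths with no rainbow cycle, which they call a potential cyclic deadlock, and prove that detecting one is NP-complete.

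The closest works are [1] and [2]. From [1] we take the model, rainbow contraction, the idea that a circular wait between classes yields a rainbow cycle, and the wait before a shared final cell. From [2] we take three devices: removing a robot whose path is clear, parking a robot on a private cell, and untangling two robots that want each other's cells. To our knowledge, the snarl criterion, the algorithm that avoids computing the classes, and the elimination of robots in the presence of congested cells are new.

Our algorithm learns from failed attempts, in the spirit of counterexample-guided refinement [12]. Our lower bound follows the pattern of reductions from orthogonal vectors to the Fréchet distance [13, 14, 15].

## 3 Problem Definition

Robots $r_1,\dots,r_N$ move on a set $\mathcal V$ of cells. Robot $r_n$ follows the path $\pi_n=(\pi_n^0,\dots,\pi_n^{\ell_n})$. Paths may contain loops, but consecutive cells differ. Initial cells are pairwise distinct, and so are final cells. We write $\Pi$ for the collection of paths and $L=\sum_n(\ell_n+1)$, and we discard unused cells. A cell is *free* if it lies on only one path, and *shared* otherwise.

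At each time step a robot is told $STOP$ or $GO$. Under $STOP$ it stays in its cell. Under $GO$ it may or may not reach its next cell, but it eventually does if $GO$ is maintained. Two robots *collide* if they occupy the same cell at the same time.

**Problem 1.** Given $\Pi$, find control policies under which, for every pattern of delays, no collision occurs and every robot reaches its final cell.

As in [1], all robots know $\Pi$, and robots whose paths meet are linked by reliable order-preserving channels. We allow messages to be relayed. Connected components of this network do not interact, so we assume that it is connected.

## 4 Drinking philosophers and rainbow cycles

In DrPP, pairs of processes share bottles. A thirsty process names a set of bottles and drinks once it holds all of them. We use the following published fact [16, 17]: there are distributed algorithms under which no bottle is used by two processes at once, and every thirsty process eventually drinks, provided that each drinking session is finite.

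The *Path-Graph* $G_\Pi$ has an edge of color $n$ from $\pi_n^t$ to $\pi_n^{t+1}$ for each $n$ and $t$. A *rainbow cycle* is a directed cycle whose edges have distinct colors. For a partition $P$ of $\mathcal V$, the quotient $G_\Pi/P$ is obtained by contracting each block and deleting the edges inside blocks. Call $P$ *stable* if this quotient has no rainbow cycle. These definitions apply to any collection $J$ of paths.

**Lemma 1.** There is a finest stable partition $\rho(J)$. If $P$ refines $\rho(J)$, it still does after the blocks of a rainbow cycle of $G_J/P$ are merged. If $G_J$ is a subgraph of $G_{J'}$, then $\rho(J)$ refines $\rho(J')$. Reversing all paths leaves $\rho$ unchanged.

*Proof.* Let $P$ refine a stable partition $Q$. A rainbow cycle of $G_J/P$ maps to a closed walk with distinct colors in $G_J/Q$. This walk has no edges, since otherwise it would contain a rainbow cycle. So all blocks of the cycle lie in one block of $Q$.

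Start from singletons and merge rainbow cycles until none remains. The result is stable and refines every stable partition. This proves the first two claims. The others hold because stability survives deleting edges and reversing all edges. ∎

The blocks of $\rho(\Pi)$ are the classes of [1]. They are all singletons exactly when $G_\Pi$ has no rainbow cycle, so computing them is NP-hard [11, Lemma 4.3].

The *session* $\tilde{\mathcal S}_n(t)$ is the intersection of the class of $\pi_n^t$ with the run of consecutive shared cells of $\pi_n$ that starts at index $t$. The policy of [1], called DrPP-RC, lets a robot enter a shared cell only when it holds the corresponding session exclusively. Theorem 1 of [1] assumes:

- **(C1)** the sessions $\tilde{\mathcal S}_n(0)$ are pairwise disjoint;
- **(C2)** the final cells lie in different classes;
- **(C3)** every path contains a free cell.

## 5 Multi-robot navigation as a clearing problem

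### 5.1 Clearing Formulation

A *family* $J$ gives each robot a *route*, which is a possibly empty sequence of cells in which consecutive cells differ. Robots with empty routes are absent. The others start on the first cells of their routes, which must be distinct.

A *step* either moves one robot to the next cell of its route, which must be vacant, or removes a robot that has reached the end of its route. A *plan* is a sequence of steps that removes all robots. The family is *clearable* if it has a plan. All families below have total length at most $L$.

Write $K\le J$ if each route of $K$ is a prefix of the corresponding route of $J$. A plan for $J$ then *restricts* to a plan for $K$: remove each robot when it reaches the end of its shorter route, and skip its later steps.

Under (C3), the *head* of a path is the part before its first free cell, and the *tail* is the part after its last free cell. Let $I^{\rm in}$ be the family of heads and $I^{\rm out}$ the family of reversed tails.

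We use two ways to shorten a family.

- $J^\circ$ cuts each route just before its first cell that lies on no other route of $J$.
- $J|P$ cuts each route just before it first leaves the block of $P$ in which it starts.

Both are monotone. If $J\le J'$ and $P$ refines $P'$, then $J^\circ\le J'^\circ$ and $J|P\le J'|P'$.

**Lemma 2.** The following can be done in polynomial time.

(a) Given a plan for $J^\circ$, find a plan for $J$.

(b) Given a plan for $J|P$, find either a plan for $J$ or a rainbow cycle of $G_J/P$.

*Proof.* (a) Follow the plan. When it removes a robot whose route was cut, move that robot to its next cell instead. Robots whose routes were cut to nothing stay where they are. Each surviving robot now stands on a cell of no other route, so the survivors can finish one at a time.

(b) For each occupied block, maintain a plan for the robots now in it, with their remaining routes cut at the first exit from the block. Initially these plans are restrictions of the given one. Repeatedly find a block whose plan begins with one of the following steps, and execute it.

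1. A move.
2. The removal of a robot that has finished its route in $J$.
3. The removal of a robot whose route in $J$ continues into an unoccupied block. Move the robot there instead, and give that block the plan for a single robot.

If all robots are removed, we have a plan for $J$. Otherwise, each occupied block contains a robot whose next edge leads to another occupied block. Following these edges gives a cycle of $G_J/P$. Its robots stand in different blocks, so its colors are distinct. ∎

### 5.2 Snarls

**Definition 1.** A nonempty family $K$ is a **snarl** if

- **(S1)** each of its cells lies on at least two of its routes, and
- **(S2)** all its cells lie in one block of $\rho(K)$.

It is a *snarl of $J$* if also $K\le J$.

Condition (S2) uses only the edges of $K$. Robots that start elsewhere may enlarge the classes of [1], but they play no part in it.

**Definition 2.** A cell is *crowded* in a family if it occurs at least three times on the routes, counting repetitions. A robot is *heavy* if its route contains a crowded cell, and *light* if it is present but not heavy. The **width** $h(J)$ is the maximum, over snarls $K$ of $J$, of the number of robots that are heavy in $K$. It is $0$ if $J$ has no snarl.

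### 5.3 Eliminating Light Robots

A snarl may contain many robots, but only the heavy ones require exhaustive search.

**Lemma 3.** If a family has at most $h$ heavy robots, then in time $L^{h+O(1)}$ one can find a plan or establish that none exists.

*Proof.* We give reductions that preserve clearability and shorten the family. None increases the number of occurrences of a cell or the number of heavy robots. Each comes with a polynomial-time way to recover a plan.

*Rule A.* If a route contains no other robot's first cell, delete it. That robot can finish before the others move, and the converse is restriction.

Suppose Rule A does not apply. Take a light robot $r$ with route $(a_0,\dots,a_e)$. Let $p\ge1$ be the least index such that $s=a_p$ is the first cell of another robot $r'$. The route $(b_0,b_1,\dots)$ of $r'$ has $b_0=s$, and it has at least two cells because Rule A does not apply. Since $r$ is light, $a_p$ and $b_0$ are the only occurrences of $s$.

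*Rule B.* If $p<e$, cut the route of $r$ after $a_p$. Once $r$ enters $s$, no other robot needs that cell. So $r$ can wait there and finish last. The converse is restriction.

Now let $p=e$, and put $w=a_{p-1}$.

*Rule C.* Suppose $b_1=w$. If $p=1$, the two robots block each other and there is no plan. If $p\ge2$, delete $b_0$ from the route of $r'$.

To justify this, note that $w$ occurs only as $a_{p-1}$ and $b_1$, so it is initially vacant. In every plan $r'$ enters $w$ before $r$ does, since otherwise they block each other forever. Thus nobody touches $w$ before the first move of $r'$, and that move can be shifted to the start. Conversely, this move can be prepended to any plan for the reduced family.

*Rule D.* Suppose $b_1\ne w$. Replace $r$ and $r'$ by one robot with route
$$(a_0,\dots,a_{p-1},b_1,b_2,\dots).$$
The merged robot can be heavy only if $r'$ was.

Given a plan for the new family, let $r$ imitate the merged robot up to $w$ while $r'$ waits on $s$. Replace the move from $w$ to $b_1$ by three steps: $r'$ enters $b_1$, $r$ enters $s$, and $r$ is removed. Then let $r'$ imitate the merged robot. This is a plan for the old family.

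Conversely, take a plan for the old family. There are two cases.

1. For some $1\le t<p$, another robot visits $a_t$ before $r$ reaches index $t$. Both occurrences of $a_t$ are then used up when $r$ arrives. Discard $r'$ and let the merged robot imitate $r$ up to index $t$. It waits there until all others are removed, and then finishes alone.
2. There is no such $t$. Then the first $p-1$ moves of $r$ can be shifted to the start. Indeed, none of $a_1,\dots,a_{p-1}$ is another robot's first cell, and no other robot enters $w$ before the original arrival of $r$ at index $p-1$. Robot $r$ now waits on $w$ until after the first move of $r'$. Let the merged robot imitate $r$ until that move, and $r'$ from then on. It is always on a cell held by one of the two, so it meets no other robot.

Some rule applies whenever a light robot remains. After at most $L$ reductions, at most $h$ robots are left. A graph search over their at most $(L+1)^h$ joint positions completes the proof. ∎

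### 5.4 Constructing Plans

Algorithm 1 starts with singleton classes and merges a rainbow cycle only when that cycle obstructs an attempted plan. It keeps a separate partition for each level of shortening, and it retains all of them after a restart. The budget $k$ may be $\infty$.

> **Algorithm 1** (family $J$, budget $k$)
>
> 1. Let each of $P_0,\dots,P_L$ be the partition into singletons.
> 2. Set $J^0=J$ and $J^{j+1}=(J^j|P_j)^\circ$ for $0\le j\le L$. Let $j^*$ be the least $j$ with $J^{j+1}=J^j$.
> 3. Group the nonempty routes of $J^{j^*}$ by the block of $P_{j^*}$ containing them. If some group has more than $k$ heavy robots, return *undecided*.
> 4. Apply Lemma 3 to each group. If one has no plan, return *not clearable*. Otherwise concatenate the plans into a plan for $J^{j^*}$.
> 5. For $j=j^*-1,\dots,0$, apply Lemma 2(a) and then Lemma 2(b) to the plan for $J^{j+1}$. If this gives a plan for $J^j$, continue. If it gives a rainbow cycle of $G_{J^j}/P_j$, merge its blocks in $P_j$ and go to line 2.
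> 6. Return the plan for $J^0$.

**Proposition 1.** Algorithm 1 runs in time $L^{\min(k,h(J))+O(1)}$. Its answers are correct, and it does not return *undecided* if $k\ge h(J)$. Moreover, $J$ is clearable if and only if every snarl of $J$ is clearable.

*Proof.* The index $j^*$ exists because $J^0\ge J^1\ge\cdots$ and the total length is at most $L$. We claim that at all times
$$P_j\text{ refines }\rho(J^j)\qquad(0\le j\le L).\tag{1}$$
This holds initially. A merge in $P_j$ leaves $J^0,\dots,J^j$ unchanged, and Lemma 1 preserves (1) at level $j$. By monotonicity, each later family $J^i$ can only grow. Hence $\rho(J^i)$ can only become coarser, and (1) is preserved at those levels too.

Next we show that each group $K$ in line 3 is a snarl of $J$. Put $F=J^{j^*}\le J$. Both shortening operations leave $F$ unchanged, so every route of $F$ lies within one block of $P_{j^*}$, and $F^\circ=F$. Different groups have disjoint cells, so $F^\circ=F$ gives (S1) for each group.

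Let $Q$ be the partition that agrees with $\rho(K)$ on the cells of each group $K$ and has singletons elsewhere. It is stable for $F$. By (1), $P_{j^*}$ refines $Q$. The cells of $K$ lie in one block of $P_{j^*}$, hence in one block of $\rho(K)$. This is (S2).

Every restart reduces the number of blocks in one of $L+1$ partitions of at most $L$ cells. So there are at most $L(L+1)$ restarts. Between restarts, the only superpolynomial work consists of at most $N$ calls to Lemma 3, each with at most $\min(k,h(J))$ heavy robots. This gives the time bound.

A returned plan is valid by Lemma 2. The answer *not clearable* exhibits a snarl of $J$ with no plan, so it is correct by restriction. The answer *undecided* exhibits a snarl with more than $k$ heavy robots. Finally, if every snarl of $J$ is clearable, the run with $k=\infty$ must return a plan. The converse is restriction. ∎

### 5.5 Control Strategy

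Assume (C3). Before execution, run Algorithm 1 with $k=\infty$ on $I^{\rm in}$ and $I^{\rm out}$, and suppose that both have plans.

*Regions.* Partition the shared cells into *regions* so that the quotient of $G_\Pi$, with the free cells deleted, has no rainbow cycle. The strongly connected components of the graph on the shared cells will do, and they take linear time to compute. The classes of [1], restricted to shared cells, are another valid choice.

*Records.* Let $x_n$ be the last index of its path that $r_n$ has been allowed to enter. A robot *claims* its current cell and any cell it is moving to.

Define a family $D(x)$ as follows. Robot $r_n$ is present if $\pi_n^{x_n}$ is shared and $x_n<\ell_n$. Its route is the run of consecutive shared cells starting at index $x_n$. For a region $C$, let $D_C(x)\le D(x)$ consist of the routes that start in $C$, cut at their first exit from $C$.

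The *record* of $C$ stores the claims on its cells, the family $D_C(x)$, and a plan for that family. The initial plan is a restriction of the plan for $I^{\rm in}$.

Every robot that visits $C$ keeps a copy of the record, and each pair of such robots shares a bottle for $C$. To use the record, a robot drinks from all its bottles for $C$. It sends any update to the other visitors and collects their acknowledgments before it stops drinking. It never waits for motion while drinking.

*Shared final cells.* Start with the set of all robots. Repeatedly delete a robot whose final cell lies on the tail of no other remaining robot. Let $H$ be the set left at the end.

> **Algorithm 2** (policy for $r_n$, budget $k\ge0$). Repeat lines 1–4 while $x_n<\ell_n$. The default command is $STOP$.
>
> 1. Suppose $x_n$ is the last index of a free cell on $\pi_n$. If $r_n\in H$, go to line 5. Otherwise wait until every other robot whose path contains $\pi_n^{\ell_n}$ reports having left it for the last time.
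> 2. Let $v=\pi_n^{x_n+1}$, and let $x'$ be $x$ with $x_n$ increased by one. Drink for the regions, if any, of the current cell and of $v$. *Grant* the request if no other robot claims $v$ and one of the following holds, where $C$ is the region of $v$:
>    - **(G1)** $v$ is free, or $x'_n=\ell_n$;
>    - **(G2)** the stored plan of $C$ begins with this move;
>    - **(G3)** Algorithm 1 with budget $k$ returns a plan for $D_C(x')$.
> 3. If the request is granted, claim $v$ and set $x=x'$. Under (G1), no new plan is needed. Otherwise store the rest of the old plan (G2) or the new plan (G3). If $r_n$ has dropped out of a region's family, delete its steps from that region's plan. Stop drinking. If the request was refused, repeat line 2.
> 4. Issue $GO$ until $v$ is reached. Release the claim on the previous cell in a new drinking session, and send any report due under line 1. On reaching the final cell, announce this to all robots.
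> 5. (Robots in $H$ only.) Announce arrival, and wait until every robot has made its announcement. Then execute backwards the plan for $I^{\rm out}$ restricted to $H$, one move at a time, by passing a token. A removal read backwards is the move onto the first cell of a tail.

We can now state the main result.

**Theorem 1.** Suppose that every path contains a free cell, and let $h=\max\{h(I^{\rm in}),h(I^{\rm out})\}$.

1. Problem 1 has a solution if and only if every snarl of $I^{\rm in}$ and of $I^{\rm out}$ is clearable.
2. This condition is decided, and the initial data of Algorithm 2 are computed, in time $L^{h+O(1)}$. Neither $h$ nor $\rho(\Pi)$ is needed as input.
3. If the condition holds, Algorithm 2 solves Problem 1 for every $k\ge0$ and every choice of regions. Each request takes $L^{k+O(1)}$ computation.
4. Algorithm 2 grants a request for an unclaimed cell whenever $D(x')$ is clearable and $h(D(x'))\le k$.

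The proof is in Appendix A.

**Remark 1.** The free-cell assumption cannot be dropped from part 2 unless P = NP. With shared final cells, solvability is NP-hard even for simple paths with at most two paths through each cell [2]. Such instances have no crowded cell.

## 6 Results

Our comparisons are analytical; we report no simulations.

### 6.1 Solvable Instances

**Proposition 2.** Each of the following implies $h=0$, and hence a polynomial-time solution by Theorem 1. In cases (a) and (c) there is no snarl, so the instance is solvable.

(a) Conditions (C1)–(C3) hold.

(b) Paths are simple, final cells are free, and each cell lies on at most two paths, as in [2].

(c) Final cells are free, and the robots can be ordered so that no head contains the initial cell of a later robot. This includes the Banker's condition.

*Proof.* (a) By Lemma 1 and (S2), the cells of a snarl of $I^{\rm in}$ or $I^{\rm out}$ lie in one class of $\rho(\Pi)$. In a snarl of $I^{\rm in}$, each route therefore lies in its robot's initial session, and (S1) contradicts (C1). A snarl of $I^{\rm out}$ has at least two robots by (S1), which contradicts (C2).

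(b) No cell is crowded.

(c) The family $I^{\rm out}$ is empty. In a snarl of $I^{\rm in}$, the first cell of the latest robot would lie on an earlier robot's route by (S1). ∎

The union of these three classes is still smaller than the class $h=0$.

**Example 1.** Take a ring of cells $c_0,\dots,c_q$ with $q\ge2$. For $1\le n\le q$, robot $r_n$ starts at $c_n$, visits all ring cells in increasing cyclic order, and exits to a free cell. One more robot starts on a free cell, visits $c_q,\dots,c_0$, and exits to a free cell.

The extra robot creates rainbow cycles of length two that merge the whole ring into one class. So $q$ initial sessions coincide, and (a) fails. Every ring cell lies on $q+1$ paths, so (b) fails. Every nonempty head contains all the initial ring cells, so (c) fails.

The heads, however, contain only one directed cycle. It has $q+1$ edges and only $q$ colors are available. Thus there is no snarl, and the instance is solvable.

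### 6.2 Concurrency

**Corollary 1.** Under the assumptions of Theorem 1(3), consider a request for an unclaimed cell, leading to $x'$.

(a) If the sessions $\tilde{\mathcal S}_m(x'_m)$ are pairwise disjoint, as DrPP-RC requires, the request is granted for every $k\ge0$.

(b) Suppose all final cells are free and $k$ is at least the number of heavy robots of $\Pi$. Then the request is granted if and only if all robots can finish from $x'$.

*Proof.* (a) The argument for $I^{\rm in}$ in Proposition 2(a) shows that $D(x')$ has no snarl. It is clearable by Proposition 1, so Theorem 1(4) applies.

(b) A schedule that finishes from $x'$ restricts to a plan for $D(x')$. A robot that is heavy in a snarl of $D(x')$ is heavy in $\Pi$. So Theorem 1(4) gives one direction, and Theorem 1(3) gives the other. ∎

Under arbitrary delays, moving toward a claimed cell risks a collision. Part (b) therefore says that the policy is maximally permissive.

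For robots outside $H$, the wait in line 1 is the one used by DrPP-RC. That policy never releases a robot in $H$, because each waits for another member of $H$ to go first. Together with part (a), this shows that Algorithm 2 forbids no move that DrPP-RC allows in the same state. It also reveals a case that the policy of [1], as we read it, does not handle.

**Example 2.** Let $\pi_1=(f_1,g_2,u,g_1)$, $\pi_2=(f_2,g_1,v,g_2)$ and $\pi_3=(f_3,u,f_4,v,f_5)$. The directed cycles have color sequences $1,1,2,2$ and $1,3,3,2$. Neither is rainbow, and (C1)–(C3) hold.

Under DrPP-RC, $r_1$ waits on $f_1$ until $r_2$ passes $g_1$, and $r_2$ waits on $f_2$ until $r_1$ passes $g_2$. Neither moves. In Algorithm 2, $H=\{r_1,r_2\}$, and line 5 brings both robots to their final cells.

### 6.3 Dependence on the Width

**Theorem 2.** Assume SETH, and fix $q\ge2$ and $\varepsilon>0$. Solvability of Problem 1 cannot be decided in time $O(L^{q-\varepsilon})$, even for $q+2$ robots whose final cells are all free. The paths in these instances contain loops.

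These instances satisfy (C3) and have $h\le q+2$. So for every fixed bound $h\ge4$ on the width, the exponent in Theorem 1(2) is optimal up to an additive constant. The proof is in Appendix B.

## 7 Conclusions

When every path has a free cell, snarls determine exactly whether asynchronous execution is possible. The exponential part of the computation is confined to the heavy robots of one snarl. The resulting policy solves more instances than DrPP-RC and allows all of its moves, and polynomial preprocessing suffices whenever the earlier conditions hold.

The price is communication. Records are shared by all visitors of a region, which may be large, and line 5 needs a global announcement. Allowing more moves also does not by itself guarantee a smaller makespan. It remains open whether the lower bound holds for simple paths, and how to treat a small number of paths that have no free cell.

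## References

[1] Y. E. Sahin and N. Ozay. From drinking philosophers to asynchronous path-following robots. arXiv:2001.00440.

[2] M. Abrahamsen, T. Geft, D. Halperin and B. Ugav. Coordination of multiple robots along given paths with bounded junction complexity. *AAMAS*, 2023. arXiv:2303.00745.

[3] H. Ma, T. K. S. Kumar and S. Koenig. Multi-agent path finding with delay probabilities. *AAAI*, 2017.

[4] Y. Su, R. Veerapaneni and J. Li. Bidirectional temporal plan graph: Enabling switchable passing orders for more efficient multi-agent path finding plan execution. *AAAI*, 2024.

[5] Y. Liu, X. Tang, W. Cai and J. Li. Multi-agent path execution with uncertainty. *SoCS*, 2024.

[6] M. Lawley and S. Reveliotis. Deadlock avoidance for sequential resource allocation systems: Hard and easy cases. *Int. J. Flexible Manufacturing Systems* 13, 2001.

[7] S. Reveliotis and E. Roszkowska. On the complexity of maximally permissive deadlock avoidance in multi-vehicle traffic systems. *IEEE Trans. Automatic Control* 55, 2010.

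[8] M. Lawley, S. Reveliotis and P. Ferreira. The application and evaluation of Banker's algorithm for deadlock-free buffer space allocation in flexible manufacturing systems. *Int. J. Flexible Manufacturing Systems* 10, 1998.

[9] Y. Zhou, H. Hu, Y. Liu, S.-W. Lin and Z. Ding. A distributed method to avoid higher-order deadlocks in multi-robot systems. *Automatica* 112, 2020.

[10] Z. Lin, A.-T. Nguyen, H. Zhang and Y. Kawahara. OpenRing: Deadlock-free execution of any planner on AGV floors with one-way lanes. arXiv:2611.27127.

[11] K. Okumura, F. Bonnet, Y. Tamura and X. Défago. Offline time-independent multi-agent path planning. *IJCAI*, 2022. arXiv:2105.07132.

[12] E. Clarke, O. Grumberg, S. Jha, Y. Lu and H. Veith. Counterexample-guided abstraction refinement. *CAV*, 2000.

[13] K. Bringmann. Why walking the dog takes time: Fréchet distance has no strongly subquadratic algorithms unless SETH fails. *FOCS*, 2014.

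[14] K. Buchin, M. Buchin, M. Konzack, W. Mulzer and A. Schulz. Fine-grained analysis of problems on curves. *EuroCG*, 2016.

[15] K. Buchin, T. Ophelders and B. Speckmann. SETH says: Weak Fréchet distance is faster, but only if it is continuous and in one dimension. *SODA*, 2019.

[16] K. M. Chandy and J. Misra. The drinking philosophers problem. *ACM TOPLAS* 6, 1984.

[17] D. Ginat, A. U. Shankar and A. K. Agrawala. An efficient solution to the drinking philosophers problem and its extensions. *WDAG*, 1989.

[18] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 2005.

## Appendix A – Proof of Theorem 1

**Necessity.** Suppose some policies solve Problem 1. Consider the delay pattern in which the robots take turns, so that at each time step only one of them can complete a move. This pattern is admissible. It produces a collision-free sequence of single moves that brings every robot to its final cell.

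Restricting this sequence to the heads gives a plan for $I^{\rm in}$. Reversing it and restricting to the tails gives a plan for $I^{\rm out}$. By restriction, all their snarls are clearable.

Conversely, if all these snarls are clearable, Proposition 1 gives both plans in time $L^{h+O(1)}$. The set $H$, the strongly connected components and the initial records take polynomial time. So parts 1 and 2 follow once part 3 is proved.

**Invariants.** Drinking sessions involve only finite computation and message exchange, so every request is eventually evaluated. Sessions that use a common record exclude each other, and we may treat them as occurring one at a time. Until the token passing in line 5 begins, the following hold.

- **(I1)** No cell is claimed by two robots.
- **(I2)** The stored plan of each region $C$ is a plan for $D_C(x)$.
- **(I3)** Once a robot outside $H$ has passed its last free cell, no other robot occupies its final cell again.

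Invariant (I1) follows from line 2, and it excludes collisions. Invariant (I3) follows from line 1. Invariant (I2) holds initially because $D_C(0)\le I^{\rm in}$. Rules (G2) and (G3) supply a plan for the region of $v$. Any other change to a region's family only deletes the moving robot, and restriction preserves (I2).

**Progress.** At most $L$ requests are granted. Consider the state after the last grant, once all granted moves are complete, their old claims are released, and their reports are delivered. We disregard the moves of line 5 for now. Each robot claims only the cell it occupies. Call a region $C$ *active* if $D_C(x)$ is nonempty.

By (I3), a finished robot blocks nobody. Hence a requested cell in a region $C$ can be claimed by another robot only if that robot is present in $D_C(x)$.

Let $C$ be active, and let $r_n$ own the first step of its stored plan. This robot is on a shared cell and has not finished, so it keeps making requests. If the step were a move, the target would be unclaimed and (G2) would grant it. So the step is a removal, and the next cell $v$ of $r_n$ lies outside $C$.

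If $v$ were free, (G1) would grant the request. If $v$ were in an inactive region, it would be unclaimed. Then (G1) or (G3) would grant the request, because a family with one robot has no snarl. So $v$ lies in another active region.

Thus every active region points to another one, along an edge colored by a robot standing in it. If any region were active, these edges would contain a rainbow cycle between regions, which is impossible. So no region is active.

Every unfinished robot is therefore on a free cell, and any request it made would be granted. It follows that every unfinished robot is waiting on its last free cell, in line 1 or line 5.

Suppose some robot outside $H$ is unfinished. Choose the one, $r_n$, that was deleted first in the construction of $H$. Every other robot whose tail contains $\pi_n^{\ell_n}$ was deleted earlier, and so has finished. All remaining visits by other robots lie on their tails. Hence every other robot has left $\pi_n^{\ell_n}$ for the last time, and the wait of $r_n$ has ended. This is a contradiction.

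So all robots outside $H$ finish, and all robots in $H$ reach line 5.

**The last phase.** Token passing begins only after all announcements, when no other motion is possible. By the construction of $H$, no final cell of a robot outside $H$ lies on the tail of a robot in $H$. Robots in $H$ that have not yet moved stand on free cells.

Read backwards, the restricted plan for $I^{\rm out}$ passes through the same collision-free configurations in the opposite order. It ends with every robot of $H$ on its final cell. Each of its moves eventually completes. The cost of a request follows from Proposition 1, which proves part 3.

**Permissiveness.** Suppose $D(x')$ is clearable and has width at most $k$. If (G1) does not apply, let $C$ be the region of the requested cell. Since $D_C(x')\le D(x')$, this family is also clearable and has width at most $k$. By Proposition 1, (G3) holds. This proves part 4. ∎

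## Appendix B – Proof of Theorem 2

The $q$-Orthogonal Vectors problem is as follows. Given sets $A_1,\dots,A_q\subseteq\{0,1\}^d$ of $\nu$ vectors each, with $d\ge1$, choose $a^i\in A_i$ so that in every coordinate some $a^i$ is $0$. Under SETH, for every fixed $q\ge2$ and $\varepsilon>0$, it has no algorithm with running time $\nu^{q-\varepsilon}d^{O(1)}$ [18]. We reduce it to Problem 1 with $L=O(q^2\nu d)$.

**Construction.** Put $\Delta=q+4$ and take a ring of $\Delta+q+2$ cells. The robots are numbered $0,\dots,q+1$. Robot $i$ has an integer *height* $z_i$ and occupies ring cell $z_i+i$ modulo the ring length. Heights change by one at each move, so robots cannot overtake. Initially $z_{q+1}=\Delta$ and all other heights are $0$. While all robots are on the ring, a sequence of single moves is collision-free exactly when it maintains
$$z_0\le z_1\le\dots\le z_{q+1}\le z_0+\Delta.\tag{2}$$

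We describe walks by their turning points. For $1\le i\le q$, a bit $b$ and a vector $a$, define
$$w_i(b)=(i+2-b,\ 1,\ i+3,\ 1,\ i+2-b,\ 0),$$
$$B_i(a)=(0,\ w_i(a_1),\dots,w_i(a_d),\ \Delta).$$
The walks are as follows, where an exponent denotes repetition.

- Robot $0$: $\;0,\ -\Delta,\ (3,\ 1-\Delta,\ 2,\ -\Delta)^d,\ 2\Delta$.
- Robot $i$, for $1\le i\le q$: $\;0,\ \Delta$, then $B_i(a)$ for each $a\in A_i$ in turn, then $0,\ 2\Delta$.
- Robot $q+1$: $\;\Delta,\ 0,\ (q+2,\ 1,\ q+3,\ 0)^d,\ 2\Delta$.

After reaching height $2\Delta$, each robot leaves the ring for its own free final cell. By Theorem 1 and its proof, this instance is solvable exactly when some collision-free sequence of single moves completes all paths.

**From a schedule to vectors.** When the first robot leaves the ring, (2) gives $z_0\ge\Delta>3$. So robot $0$ has already made its $d+1$ visits to height $-\Delta$, at times $\tau_0<\dots<\tau_d$, and (2) holds throughout that period.

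At each $\tau_j$, all other robots have height $0$, since their walks are nonnegative. Between consecutive times $\tau_j$, robot $0$ rises to $3$ and forces them all above $0$. Each of them is therefore at $d+1$ different zeros of its walk at these times.

Robot $q+1$ has exactly $d+1$ zeros, so it stays at height at most $q+3<\Delta$ during $[\tau_0,\tau_d]$. By (2), no robot reaches $\Delta$ in this interval. Hence, for $1\le i\le q$, the $d+1$ zeros of robot $i$ are those of a single block $B_i(a^i)$. During $[\tau_{j-1},\tau_j]$ it traverses $w_i(a^i_j)$.

Fix $j$, and let $\sigma$ be a time in this interval at which robot $0$ is at its turning point $1-\Delta$. Every other robot has height at most $1$ at time $\sigma$. It also has height at least $2$ at some earlier time and at some later time in the interval, because robot $0$ does. So it is at one of the turning points of height $1$ in its word.

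Let $m_i$ be the maximum height of robot $i$ during $[\tau_{j-1},\sigma]$. Then
$$m_0=3,\qquad m_i\in\{i+2-a^i_j,\ i+3\}\ \ (1\le i\le q),\qquad m_{q+1}=q+2.$$
By (2), $m_0\le\dots\le m_{q+1}$. If $a^i_j=1$ for all $i$, induction gives $m_i=i+3$ for all $i\le q$. This contradicts $m_q\le q+2$. So every coordinate has a zero.

**From vectors to a schedule.** First, any height vector satisfying (2) can be changed into any other one by single moves that maintain (2), with each height changing monotonically. Indeed, suppose a robot is below its target and cannot rise. Then the inequality of (2) between it and the next robot in cyclic order is tight, so that robot is also below its target. Not all the inequalities are tight, since $\Delta>0$. So some robot below its target can rise. The argument for descending is symmetric.

Let $a^1,\dots,a^q$ be a solution. For $i=q,\dots,1$, run robot $i$ alone to the visit of $\Delta$ just before $B_i(a^i)$. This respects (2), because robots with smaller indices are at $0$ and those with larger indices are at $\Delta$. Then move to $(-\Delta,0,\dots,0)$.

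For each coordinate $j$ in turn, choose $p$ with $a^p_j=0$ and put $o_i=i+2-a^i_j$. Pass through the following height vectors in order.

| Robot $0$ | $1\le i<p$ | $p\le i\le q$ | Robot $q+1$ |
|---|---|---|---|
| $1$ | $o_i$ | $o_i$ | $q+2$ |
| $1$ | $1$ | $o_i$ | $q+2$ |
| $3$ | $i+3$ | $o_i$ | $q+2$ |
| $1-\Delta$ | $1$ | $1$ | $1$ |
| $2$ | $o_i$ | $i+3$ | $q+3$ |
| $1$ | $1$ | $1$ | $q+3$ |
| $1$ | $1$ | $o_i$ | $q+3$ |
| $-\Delta$ | $0$ | $0$ | $0$ |

Every row satisfies (2), because $2\le o_1\le\dots\le o_q\le q+2$ and $o_p=p+2$. Each column traces exactly the word of the corresponding robot.

After the last coordinate, move to $(0,\Delta,\dots,\Delta)$. For $i=1,\dots,q$, run robot $i$ alone to its last zero. Finally, move to $(2\Delta,\dots,2\Delta)$ and let all robots leave the ring.

The instance is thus solvable exactly when the vectors exist. For fixed $q$, an $O(L^{q-\varepsilon})$ algorithm would solve $q$-Orthogonal Vectors in time $\nu^{q-\varepsilon}d^{O(1)}$, taking $\varepsilon\le1$ without loss of generality. This contradicts SETH. ∎
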